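# A factor-of-two law for the variance of non-reversible parallel tempering on fine schedules with reversible local exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replicas in non-reversible parallel tempering (NRPT) interact, so their tours between visits to an i.i.d. reference are not regeneration cycles. We show that the tours nevertheless determine the Monte Carlo error of target samples recorded once per swap cycle. Consider a linear annealing path whose energy is bounded below and has an exponential moment. As the schedule is refined, the asymptotic variance lies between $1-o(1)$ and $2+o(1)$ times the variance computed as if the tours were independent. This holds uniformly over all square-integrable test functions and all reversible local explorers, which need not be ergodic or satisfy efficient local exploration (ELE). We give an explicit finite-chain version for general paths, in which both constants are optimal. For bounded energies, polynomially many chains suffice if swaps are made slightly lazy. Under ELE the two variances coincide, which yields a sharp bound in terms of the restart rate and confirms a conjecture of Surjanovic, Syed, Bouchard-Côté and Campbell.

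## 1. Introduction

Parallel tempering (PT) [8] samples from a difficult target by running $N+1$ Markov chains along a sequence of distributions that starts at a tractable reference. Each chain explores locally, and neighbouring chains propose to exchange their states. In non-reversible PT (NRPT) [15, 18], the even and odd exchanges alternate deterministically.

A state followed through these exchanges is a *replica*. Whenever a replica occupies the reference chain it is redrawn and begins a new *tour*. A tour that reaches the target is a *restart*. NRPT is tuned and assessed by counting restarts, in the belief that each one brings independent information. This belief needs justification, because every exchange couples two tours and the system does not regenerate when a restart occurs.

Surjanovic, Syed, Bouchard-Côté and Campbell [17] bounded the burn-in of NRPT by the time to a first restart. They assumed *efficient local exploration* (ELE), under which one local move produces an independent stationary energy. They conjectured that the asymptotic variance is governed by the long-run restart rate, and they asked for an analysis under weaker assumptions than ELE.

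**Our contributions.** We compare the asymptotic variance $\sigma^2(f)$ with the *tour variance* $\sigma^2_{\rm tour}(f)$, which discards all covariances between different tours. Throughout, the reference is sampled exactly, successive density ratios are bounded, and the target is recorded once per even–odd cycle. Our main result is that, for sufficiently fine schedules,
$$(1-o(1))\,\sigma^2_{\rm tour}(f)\le\sigma^2(f)\le(2+o(1))\,\sigma^2_{\rm tour}(f).$$
The explorers are only required to be reversible, and the error terms can be bounded independently of them and of $f$.

In Section 3 we show that the tour variance can be estimated from the output, and we prove the conjecture of [17] under ELE with the best constant. Section 4 states the main result for the linear path as $N\to\infty$. Section 5 gives explicit bounds for finite $N$ and general paths. For standard swaps, the number of chains that these bounds require can be exponential in the dimension. If swaps are additionally rejected with probability $1/N$, it is quadratic in the range of the energy. Section 6 shows that the factor two cannot be lowered for general paths, and that the restart rate alone does not control the variance without ELE. Section 7 discusses practical use and limitations. Proofs are in the appendices.

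**Related work.** Tours are exactly independent in simulated tempering, which has a single replica [9, 14]. Biron-Lattes et al. [2] use this to bound its variance by a tour effectiveness statistic; Corollary 5.3 is a counterpart for PT. Treating PT replicas as independent when computing error bars is an approximation used in molecular simulation [4]. Grouping samples by ancestor also underlies variance estimation for particle filters [3, 10].

Spectral gap bounds for reversible PT use mode decompositions [11, 12, 19] or, more recently, the partition function [16]. They do not identify the variance of a given test function. The restart analyses of NRPT in [17, 18] assume ELE.

Our proof writes NRPT as an alternation of two reversible kernels, a structure used to order variances in [1, 13]. It rests on a version of Thomson's principle [6]; see [7] for non-reversible variational principles. Carrying a state to the reference by successive swaps is the idea behind the paths in [12, 19]. The new step is to control the disturbance that this leaves in the other chains, from above and below, when all swaps are simultaneous.

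## 2. Preliminaries

### 2.1. Annealing

Let $\pi_0,\dots,\pi_N$ be mutually absolutely continuous probability measures on a standard Borel space, with $\pi_n\ne\pi_{n-1}$. The reference is $\pi_0$ and the target is $\pi=\pi_N$. Set
$$w_n=\frac{d\pi_n}{d\pi_{n-1}},\qquad \ell_n=\frac1{w_n},\qquad \chi_n^2=\pi_n\big((\ell_n-1)^2\big)+\pi_{n-1}\big((w_n-1)^2\big).$$
On the *linear path* with energy $V$ and schedule $0=\beta_0<\dots<\beta_N=1$, we have $\pi_n\propto e^{-\beta_nV}\pi_0$.

### 2.2. Parallel tempering

The state is $\bar x=(x^0,\dots,x^N)$, with invariant law $\bar\pi=\pi_0\otimes\dots\otimes\pi_N$. An iteration first updates each $x^n$ independently by a $\pi_n$-invariant explorer $K_n$. It then proposes swaps on all even edges or on all odd edges, in alternation. Here *edge $n$* joins chains $n-1$ and $n$. If $x^n=x$ and $x^{n-1}=y$, the swap is accepted with probability
$$\alpha_n(x,y)=(1-\eta)\min\{1,w_n(y)/w_n(x)\}.$$
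We call $\eta\in[0,1/2]$ the *laziness*. Standard NRPT has $\eta=0$. Let $r_n>0$ be the stationary rejection rate on edge $n$.

**Assumption 2.1.** We have $K_0(x,\cdot)=\pi_0$. For $n\ge1$, we have $w_n\le B_n<\infty$ and $\chi_n^2<\infty$.

On the linear path, boundedness of $w_n$ means that $V$ is bounded below, as it is for a bounded likelihood.

**Assumption 2.2.** Each $K_n$ is $\pi_n$-reversible.

This allows Metropolis–Hastings kernels, Hamiltonian Monte Carlo with full momentum refreshment, random-scan Gibbs samplers, and their powers. It also allows kernels that never leave their current mode.

### 2.3. Tours

A *round* consists of two iterations, the first of which proposes edge $N$. Let $Y_k$ be the state of the target chain after $k$ rounds. A tour ends each time its replica is updated by $K_0$. We write $j\sim k$ if $Y_j$ and $Y_k$ belong to the same tour.

The chain is stationary unless stated otherwise. The *restart rate* $\tau$ is the probability that $Y_0$ is the last sample of its tour, which is the mean number of restarts per round. We also define
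$$G=1+2\sum_{k\ge1}\mathbb P(0\sim k).$$
This is the mean number of samples in the tour that contains $Y_0$.

## 3. The tour variance and a PT central limit theorem

From now on $f\in L^2(\pi)$ and $\pi(f)=0$. Define
$$\sigma^2(f)=\pi(f^2)+2\sum_{k\ge1}\mathbb E[f(Y_0)f(Y_k)],$$
$$\sigma^2_{\rm tour}(f)=\pi(f^2)+2\sum_{k\ge1}\mathbb E[f(Y_0)f(Y_k)\mathbf 1\{0\sim k\}].$$
Given samples $Y_0,\dots,Y_{T-1}$ with average $\bar f_T$, the usual regenerative estimator is
$$\hat\sigma_T^2=\frac1T\sum_{\text{tours}}\Big(\sum_{k<T\text{ in the tour}}\big(f(Y_k)-\bar f_T\big)\Big)^2 .$$

**Lemma 3.1.** Under Assumption 2.1, both series converge absolutely, $G<\infty$, and $\sqrt T\bar f_T\Rightarrow\mathcal N(0,\sigma^2(f))$. Moreover, $\hat\sigma_T^2\to\sigma^2_{\rm tour}(f)$ and $T^{-1}\sum_iL_i^2\to G$ in probability, where $L_i$ is the number of these samples in tour $i$.

The ELE assumption of [17] says that $V(X')$ has the law of $V$ under $\pi_n$ whenever $X'\sim K_n(x,\cdot)$, for every $x$ and $n$.

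**Theorem 3.2.** On the linear path, suppose that Assumption 2.1 and ELE hold. Then for every $N$,
$$\sigma^2(f)=\sigma^2_{\rm tour}(f)\le(2/\tau-1)\,\|f\|_\infty^2 .$$
If Assumption 2.2 also holds, $\|f\|_\infty^2$ may be replaced by $\pi(f^2)$. The constant $2/\tau-1$ cannot be improved.

Under ELE, $1/\tau=1+\sum_nr_n/(1-r_n)$ [18]. For standard swaps and under the conditions of [18], the constant therefore tends to $1+2\Lambda$ as the schedule is refined, where $\Lambda$ is the global communication barrier. The burn-in bound of [17], by comparison, is of order $N\Lambda$.

## 4. Asymptotic variance of parallel tempering: infinite number of chains

Without ELE, a replica's state affects the routes of the replicas it meets. Each tour meets more replicas as $N$ grows, and Section 6 shows that their total effect need not vanish. The next theorem bounds that effect.

**Theorem 4.1.** Consider standard NRPT on the linear path, with $K_0(x,\cdot)=\pi_0$. Suppose that $V$ is bounded below, is not a.s. constant, and satisfies $\pi_0(e^{cV})<\infty$ for some $c>0$. There are $C,\Delta_0>0$, depending only on the law of $V$ under $\pi_0$, with the following property. For every schedule of mesh $\Delta=\max_n(\beta_n-\beta_{n-1})\le\Delta_0$, all reversible explorers and all centred $f\in L^2(\pi)$,
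$$\frac{\sigma^2_{\rm tour}(f)}{1+C\Delta}\le\sigma^2(f)\le2(1+C\Delta)\,\sigma^2_{\rm tour}(f).$$

The explorers may change with $N$ and may mix arbitrarily slowly. The constant $C$ from our proof contains a factor of order $(\sup d\pi/d\pi_0)^2$, which is typically exponential in the dimension. A small amount of laziness removes this factor, as we show next.

## 5. Asymptotic variance of parallel tempering: finite number of chains

### 5.1. Explicit bounds

The results of this section hold for general paths. Define
$$W=\prod_{n=1}^N\pi_n\big((K_n\ell_n)^2\big),\qquad \zeta=\max_n\frac{\chi_n^2}{r_n},\qquad\gamma_n=\frac{2B_n(1+\chi_n^2)}{1-\eta}-2,$$
$$\Theta=\min\Big\{\prod_{n=1}^N(1+\gamma_n),\ 1+\frac{\max_n(\gamma_n\wedge1)}\eta\Big\},\qquad\varepsilon=W-1+\Theta\zeta .$$
The $n$th factor of $W$ is one plus the lag-two autocovariance of $\ell_n$ under $K_n$. Hence $W=1$ under ELE, and $1\le W\le\exp(\sum_n\chi_n^2)$ for all explorers.

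**Theorem 5.1.** Under Assumptions 2.1 and 2.2,
$$\kappa^{-1}\sigma^2_{\rm tour}(f)\le\sigma^2(f)\le2\kappa\,\sigma^2_{\rm tour}(f)\tag{1}$$
holds for all centred $f\in L^2(\pi)$ in each of the following cases:

(a) $\varepsilon\le1/60$ and $\kappa=1+180\varepsilon$;

(b) $\eta>0$ and $\kappa=18W(1+\max_n\chi_n^2)/\eta$.

**Corollary 5.2.** There is a universal constant $C$ with the following property. On the linear path, let $V$ take values in an interval of length $M\ge1$, and set $\beta_n=n/N$ and $\eta=1/N$. If $N\ge CM^2$, then under Assumptions 2.1 and 2.2, (1) holds with $\kappa=1+CM^2/N$.

This choice of $\eta$ increases $\sum_nr_n$ by at most one. Since $\sigma^2_{\rm tour}(f)\le G\|f\|_\infty^2$, we also obtain a form of Theorem 3.2 without ELE.

**Corollary 5.3.** Whenever (1) holds, $\sigma^2(f)\le2\kappa\,G\,\|f\|_\infty^2$.

By Lemma 3.1, $G=(1+v)/\tau$, where $v$ is the squared coefficient of variation of the number of samples per restart. The restart rate therefore controls the variance once it is corrected for unequal tours.

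### 5.2. Reduction to one replica

We compare both variances with a single quadratic minimization problem. Let $P$ be a self-adjoint contraction on a real Hilbert space, and let $u$ have spectral measure $\nu_u$. The *cost* of $u$ is
$$\mathcal R_P(u)=\int\varphi\,d\nu_u\in[0,\infty],\qquad\varphi(p)=\frac{1+p}{1-p},\quad\varphi(1)=\infty .$$
With $\eta'=\eta/(1-\eta)$, put
$$\rho_n(x,y)=(1+\eta')|w_n(x)-w_n(y)|+\eta'\big(w_n(x)+w_n(y)\big).$$
For independent $x,y\sim\pi_n$, define
$$R_n(g)=E[g(x)^2\rho_n(x,y)],\qquad\hat R_n(g)=\tfrac12E[(g(x)-g(y))^2\rho_n(x,y)].$$

Given $g_n\in L^2(\pi_n)$ for $1\le n\le N$, set $g_0=0$, $h_N=f$ and $h_{n-1}=w_ng_n$. One may think of $h_n$ as a current entering chain $n$ from above, and of $g_n$ as the current leaving it towards the reference. Their norms are taken in $L^2(\pi_n)$. Define
$$\mathcal K_0=\|h_0\|^2,\qquad\mathcal K_n=\tfrac12\mathcal R_{K_n}(h_n-g_n)+\tfrac12\mathcal R_{-K_n}(h_n+g_n)\quad(n\ge1),$$
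$$\mathcal E(g)=\sum_{n=0}^N\mathcal K_n+\sum_{n=1}^NR_n(g_n),\qquad\hat{\mathcal E}(g)=\sum_{n=0}^N\mathcal K_n+\sum_{n=1}^N\hat R_n(g_n).$$
Let $\mathcal E_*$ and $\hat{\mathcal E}_*$ be the infima over $g$.

**Proposition 5.4.** Suppose that Assumptions 2.1 and 2.2 hold and $\varepsilon\le1/60$. Then $\mathcal E_*\le\hat{\mathcal E}_*$, and
$$(1-30\varepsilon)\mathcal E_*\le\sigma^2_{\rm tour}(f)\le(1+60\varepsilon)\mathcal E_*,$$
$$(1-30\varepsilon)\hat{\mathcal E}_*\le\sigma^2(f)\le2(1+60\varepsilon)\mathcal E_* .$$

Each variance is the least cost of a flow from the target to the reference. For the upper bounds, we move a current downwards one edge at a time. The chains below it stay in equilibrium, while those above carry a *wake* whose squared norm is at most $W$. For the lower bounds, we show that a flow gains little by favouring particular swap partners, because it must later pay for the wake that this creates.

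## 6. Examples

**Example 6.1 (the factor two).** Let $\pi_n(x)=(1+\theta_nx)/2$ on $\{-1,1\}$. Take $\eta=0$, $K_n=I$ for $n\ge1$, and $f(x)=x/(1+\theta_Nx)$. Finite energy forces $g_n=h_n$ for $n\ge1$, so $g_n(x)=x/(1+\theta_nx)$. Direct computation gives
$$\sum_n\mathcal K_n=\frac1{1-\theta_0^2},\qquad R_n=\frac{(1+\theta_n^2)\,|\theta_n-\theta_{n-1}|}{(1-\theta_n^2)(1-\theta_{n-1}^2)},\qquad\hat R_n=\frac{2R_n}{1+\theta_n^2}.$$

Let $\theta$ sweep across $[-a,a]\subset(-1,1)$ a total of $m$ times, in equal steps $\delta\to0$. Then $\chi_n^2=O(\delta^2)$, $r_n\asymp\delta$ and $B_n=1+O(\delta)$, so $\varepsilon\to0$. Also $\sum_nR_n\ge2am$. By Proposition 5.4, the ratio $\sigma^2(f)/\sigma^2_{\rm tour}(f)$ comes arbitrarily close to $2$ when $a$ is small and $am$ is large. The constant $1$ is attained under ELE, so both constants in Theorem 5.1(a) are optimal.

A single sweep from $-1/2$ to $1/2$ is a linear path. In this case $\mathcal E_*\to8/3$ and $\hat{\mathcal E}_*\to8/3+\log3$. The limit inferior of the ratio is thus at least $1+\frac38\log3>1.41$, so tours remain correlated even on the linear path.

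**Example 6.2 (the role of $G$).** In any problem, append to the state an independent fair sign that only $K_0$ changes. The routes of the replicas are unaffected, and different tours carry independent signs. If $f$ is the sign, then $\sigma^2(f)=G$. No bound based only on the routes can therefore improve Corollary 5.3 by more than the factor $2\kappa$.

The restart rate cannot replace $G$. Take $N=1$, $\eta=0$, $K_1=I$, $\pi$ uniform on $\{-1,1\}$, and $\pi_0(1)=p<1/2$. Every swap out of target state $-1$ is accepted, so $\tau\ge1/2$. However, $Y_k$ changes sign with probability $p$, so $\sigma^2(f)=(1-p)/p$ for $f(x)=x$.

## 7. Practical guidance and discussion

When (1) holds with $\kappa$ close to one, our results suggest two guidelines.

1. Label each target sample by its most recent reference draw, compute the regenerative standard error, and multiply it by $\sqrt{2\kappa}$. The result is asymptotically conservative, by a factor of at most $\sqrt2\,\kappa$.
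2. Report $(\sum_iL_i)^2/\sum_iL_i^2$ alongside the number of restarts. After division by $2\kappa$, it is an asymptotically conservative effective sample size for bounded test functions, measured relative to $\|f\|_\infty^2$.

These statements concern long runs, and they do not certify that a finite run has found every mode. We do not cover non-reversible explorers outside the ELE model. Coarse schedules are covered only with lazy swaps, and usefully only when $W$ is moderate. We have not proved that polynomially many chains suffice when $\eta=0$. The best upper constant for the linear path lies between $1.41$ and $2$.

## Appendix A. Proofs for Section 3

### A.1. Two Hilbert spaces

We treat the two variances in parallel. In each of the following systems, $K$ denotes exploration, $S_a$ denotes the swap step that includes edge $N$, and $S_i$ denotes the other swap step. The operator of a round is $\bar K=KS_aKS_i$.

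In the *ensemble system*, $\mathcal H$ is the space of centred functions in $L^2(\bar\pi)$. It is the orthogonal sum of the spaces $\mathcal H_n$, $0\le n\le N$, of functions of $(x^n,\dots,x^N)$ whose integral over $x^n$ vanishes.

In the *tagged system*, $\mathcal H=\bigoplus_{n=0}^N\mathcal H_n$ with each $\mathcal H_n=L^2(\bar\pi)$. The index $n$ is the position of a tagged replica, and swaps move the tag. The operator $K$ acts as $\bigotimes_jK_j$ on $\mathcal H_n$ for $n\ge1$, and as zero on $\mathcal H_0$.

In both systems we regard $f$ as $f(x^N)\in\mathcal H_N$, so that $S_if=f$. Then $\langle f,\bar K^kf\rangle$ is the $k$th term of the series for $\sigma^2(f)$ or $\sigma^2_{\rm tour}(f)$, respectively. The swap operators are self-adjoint contractions. So is $K$ under Assumption 2.2.

### A.2. Proof of Lemma 3.1

We use a Doeblin argument; a related one for two-sided bounded weights appears in [20]. Drive the algorithm by independent random inputs, accepting a swap when a uniform variable satisfies $U\le\alpha_n$. Note that
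$$\alpha_n(x,y)\ge(1-\eta)w_n(y)/B_n.\tag{2}$$
Call a swap *certified* if $U$ is below the right side of (2).

Once per round, a fresh reference draw is proposed on edge 1. By rejection sampling, its next $N$ swaps are all certified with probability $\prod_n(1-\eta)/B_n>0$. For different rounds these events depend on disjoint inputs, and they do not depend on the initial state.

Suppose that they occur in each of the first $2N+2$ rounds. Then every swap in iterations $N,\dots,4N+4$ is accepted. Every replica is refreshed during this period, and the final state is a function of the inputs alone.

It follows that $\bar K^k$ decays geometrically in supremum norm in both systems. The corresponding operators are bounded on $L^1$, so interpolation gives geometric decay on $\mathcal H$. This proves convergence of the series. The round chain is uniformly ergodic, and such chains satisfy the central limit theorem for every square-integrable function [5].

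If $\bar f_T$ is replaced by zero, then $\hat\sigma_T^2$ becomes $T^{-1}\sum_{j,k<T}f(Y_j)f(Y_k)\mathbf 1\{j\sim k\}$. Each fixed lag converges by the ergodic theorem. Lags above $m$ contribute at most $2\sum_{k>m}\langle|f|,\bar K^k|f|\rangle$ in $L^1$, computed in the tagged system, and this tends to zero. The same argument with the function $1$ gives the limit $G$. Finally, centring changes $\hat\sigma_T$ by at most $|\bar f_T|(T^{-1}\sum_iL_i^2)^{1/2}$, which tends to zero in probability. ∎

### A.3. Proof of Theorem 3.2

As in the coupling of [17], generate each local move by first drawing its energy. Draw all energies, swap uniforms and auxiliary variables in advance, independently of the initial state. These inputs determine the routes of all replicas.

The variable $f(Y_k)\mathbf 1\{0\not\sim k\}$ is then a function of the inputs and of the initial states of chains $0,\dots,N-1$. It is independent of $Y_0$, which proves $\sigma^2(f)=\sigma^2_{\rm tour}(f)$.

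The swap decisions are independent of one another. Each recorded sample is therefore the last of its tour with probability $\tau$, independently of the past. Hence $\sum_{k\ge1}\mathbb P(0\sim k)=(1-\tau)/\tau$ and $G=2/\tau-1$, which gives the first bound.

Under Assumption 2.2, the form $\langle f_1,\bar K^kf_2\rangle$ is symmetric on functions of $x^N$, because $S_i$ fixes them. Together with the independence of $Y_0$ and $\{0\sim k\}$, this gives
$$\mathbb E[f(Y_k)^2\mathbf 1\{0\sim k\}]=\mathbb E[f(Y_0)^2\mathbf 1\{0\sim k\}]=\pi(f^2)\,\mathbb P(0\sim k).$$
Cauchy–Schwarz gives the second bound. The sign in Example 6.2 attains equality. ∎

## Appendix B. Flows

Assumptions 2.1 and 2.2 hold from here on.

### B.1. Properties of the cost

By the spectral theorem, $\sqrt{\mathcal R_P}$ satisfies the triangle inequality, and $\mathcal R_P$ is additive over orthogonal invariant subspaces. Also, if $\mathcal R_P(u)<\infty$,
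$$\langle u,(I+P)z\rangle^2\le\mathcal R_P(u)\big(\|z\|^2-\|Pz\|^2\big),\qquad\mathcal R_P((I-P)z)=\|z\|^2-\|Pz\|^2.\tag{3}$$

**Lemma B.1.** Let $P$ act on $\mathcal H^+\oplus\mathcal H^-$, and suppose that its compression $P_+$ to $\mathcal H^+$ has norm at most $s<1$. Then for $u=(u^+,u^-)$,
$$\|u^+\|^2\le\varphi(s)\big(\|u^-\|^2+\mathcal R_P(u)\big).$$

*Proof.* Let $z=(I+P_+)^{-1}u^+\in\mathcal H^+$, and write $Pz=P_+z+t$ with $t\in\mathcal H^-$. By (3) and Cauchy–Schwarz,
$$\|u^+\|^2=\langle u,(I+P)z\rangle-\langle u^-,t\rangle\le\big(\mathcal R_P(u)+\|u^-\|^2\big)^{1/2}\big(\|z\|^2-\|P_+z\|^2\big)^{1/2}.$$
The last bracket equals $\langle u^+,\varphi(-P_+)u^+\rangle\le\varphi(s)\|u^+\|^2$. ∎

**Lemma B.2.** Let $a\perp b$ satisfy $\mathcal R_P(a-b)\le c$ and $\mathcal R_{-P}(a+b)\le c$, and put $m=\|a\|^2+\|b\|^2$. Let $Q$ be a reversible Markov operator, and let $\mu\in L^2$ have mean one. Then
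$$\mathcal R_{P\otimes Q}(a\otimes\mu-b\otimes Q\mu)\le(2\|\mu\|^2-1)c+6m\big(\|\mu\|^2-\|Q\mu\|^2\big).$$

*Proof.* The left side is $\mathcal R_P(a-b)+\int\mathcal R_{qP}(a-qb)\,\nu(dq)$, where $\nu$ is the spectral measure of $\mu-1$ under $Q$.

Let $q\in[0,1)$. The function $\varphi$ is increasing, and it is 2-Lipschitz on $[-1,0]$. Thus $\varphi(qp)\le\varphi(p)+2(1-q)$. Writing $a-qb=(a-b)+(1-q)b$, we get
$$\mathcal R_{qP}(a-qb)\le2c+4(1-q)m+2(1-q)^2\varphi(q)m\le2c+6(1-q^2)m .$$
The final bound is immediate for $q=1$. For $q<0$, replace $(P,b,q)$ by $(-P,-b,-q)$. Integrating against $\nu$ proves the lemma. ∎

### B.2. Thomson's principle

On $\mathcal H\oplus\mathcal H$, define
$$\mathbf S(z,z')=(S_iz,S_az'),\qquad\mathbf K(z,z')=(Kz',Kz),\qquad\mathbf f=(f,0).$$
A *flow* is any $u\in\mathcal H\oplus\mathcal H$. Its total cost is $\mathcal C(u)=\mathcal R_{\mathbf S}(u)+\mathcal R_{\mathbf K}(\mathbf f-u)$.

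**Lemma B.3.** The minimum of $\mathcal C$ is $\sigma^2(f)$ in the ensemble system and $\sigma^2_{\rm tour}(f)$ in the tagged system.

*Proof.* The series $z_2=\sum_{k\ge0}(\mathbf{SK})^k\mathbf f$ converges by Appendix A.2. Put $z_1=\mathbf Kz_2+\mathbf f/2$. Since $\mathbf{Sf}=\mathbf f$, we have $\mathbf Sz_1=z_2-\mathbf f/2$. Hence
$$\mathbf f=(I-\mathbf S)z_1+(I-\mathbf K)z_2,\qquad\Phi:=(I+\mathbf S)z_1=(I+\mathbf K)z_2 .$$
Now $\langle\mathbf f,\Phi\rangle=\|f\|^2+2\sum_{k\ge1}\langle\mathbf f,(\mathbf{SK})^k\mathbf f\rangle$. The odd terms vanish, and the term $k=2j$ equals $\langle f,\bar K^jf\rangle$. So $\langle\mathbf f,\Phi\rangle$ is the relevant variance.

By (3), the flow $(I-\mathbf S)z_1$ has cost
$$\|z_1\|^2-\|\mathbf Sz_1\|^2+\|z_2\|^2-\|\mathbf Kz_2\|^2=\langle\mathbf f,\Phi\rangle .$$
For any flow $u$ of finite cost, (3) also gives
$$\langle\mathbf f,\Phi\rangle=\langle u,\Phi\rangle+\langle\mathbf f-u,\Phi\rangle\le\mathcal C(u)^{1/2}\langle\mathbf f,\Phi\rangle^{1/2}.\qquad∎$$

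A flow has two components in each $\mathcal H_n$. Write $u_n^\downarrow$ for the one whose swap step has the parity of edge $n$, and $u_n^\uparrow$ for the other. The source $\mathbf f$ lies in component $(N,\uparrow)$.

The operator $\mathbf K$ preserves each *level block* $\{(n,\uparrow),(n,\downarrow)\}$. On functions of $x^n$ alone, the vector $(h_n,-g_n)$ has cost $\mathcal K_n$. For $n\ge1$, finiteness of $\mathcal K_n$ forces $\pi_n(g_n)=\pi_n(h_n)$. Since $\pi_{n-1}(h_{n-1})=\pi_n(g_n)$ and $\pi(f)=0$,
$$\sum_n\mathcal K_n<\infty\ \Longrightarrow\ \text{all }g_n\text{ and }h_n\text{ are centred.}\tag{4}$$

The operator $\mathbf S$ preserves each *edge block* $\{(n,\downarrow),(n-1,\uparrow)\}$, and each of the components $(N,\uparrow)$ and $(0,\downarrow)$. On functions of $x^{n-1},\dots,x^N$ in the edge block, it acts as $P_n\otimes Q_n$. Here $P_n$ is the swap on edge $n$, and $Q_n$ is the product of the simultaneous swaps above it. The functions of $(x^{n-1},x^n)$ alone form the *pair space*.

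### B.3. A single edge

Fix $n$ and drop it from the notation. The symbol $E$ integrates independent $x,y\sim\pi_n$, and $E_y$ integrates $y$ only.

In the tagged pair space, let $x$ be the tagged state and $y$ its partner. An element is $(u^+,u^-)$, corresponding to the tag in chain $n$ or $n-1$. In the ensemble pair space, let $x=x^n$ and $y=x^{n-1}$.

**Lemma B.4.**

1. A tagged pair vector of finite cost has the form $(Jw(y),-Jw(x))$ for some $J(x,y)$. Its cost is $E[J^2\rho]$. Moreover, $\mathcal R_{-P}(Jw(y),Jw(x))\le E[J^2\rho]$.
2. An ensemble pair vector of finite cost has the form $Jw(y)$ with $J$ antisymmetric. Its cost is $\frac12E[J^2\rho]$.
3. In both systems, $\mathcal R_{\mathbf S}(u)\ge\eta\|u\|^2$.

*Proof.* For fixed $(x,y)$, the tagged swap is a reversible two-state chain with weights $\ell(y),\ell(x)$. Finite cost requires orthogonality to constants on this fibre. The remaining eigenvector is $(w(y),-w(x))$. It has squared norm $w(x)+w(y)$ and eigenvalue
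$$p=1-(1-\eta)\frac{w(x)+w(y)}{\max\{w(x),w(y)\}}.$$
Substitution gives $\varphi(p)(w(x)+w(y))=\rho$, which is the cost formula.

For $-P$, constants have zero cost. The cost of $(Jw(y),Jw(x))$ on the fibre is $J^2(w(x)-w(y))^2/\rho\le J^2\rho$, and it is zero if $\rho=0$. In the ensemble system the two states are $(x,y)$ and $(y,x)$, so $E$ counts each fibre twice.

Finally, $p\in[-(1-2\eta),1]$. This interval is closed under multiplication, and $\varphi\ge\eta$ on it. ∎

As a function of $w(y)$, $\rho$ is convex and 3-Lipschitz. Let $\rho_1(x)$ be its value at $w(y)=1$, so that
$$|\rho(x,y)-\rho_1(x)|\le3|w(y)-1|.\tag{5}$$

**Lemma B.5.** Let $g\in L^2(\pi_n)$ and $h=wg\in L^2(\pi_{n-1})$.

1. If $\pi_n(g)=0$, then $R(g)\le\hat R(g)$.
2. $\|g\|^2\le\|h\|^2+R(g)$.
3. If $\zeta\le1/2$, then $\|g\|^2\le2R(g)/r$, $\|h\|^2\le4R(g)/r$, and $E[g(x)^2\ell(y)^2\rho]\le(1+9\zeta)R(g)$.

*Proof.* Use $|a-b|=\int_0^\infty(\mathbf 1\{a>t\}-\mathbf 1\{b>t\})^2dt$ for $a,b\ge0$. For centred $g$ this gives
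$$\hat R(g)-R(g)=-E[g(x)g(y)\rho]=2(1+\eta')\int_0^\infty\pi_n(g\mathbf 1\{w>t\})^2dt\ge0 .$$

Write $\bar\rho(x)=E_y\rho$, $v_1=\pi_n(\ell^2)-1$ and $v_2=\pi_n(w)-1$. Then $v_1,v_2\ge0$ and $v_1+v_2=\chi^2$. Part 2 follows from $\|h\|^2=\pi_n(wg^2)$ and $\bar\rho\ge\pi_n(w)-w\ge1-w$.

For part 3, let $E'$ integrate $y,y'$ against $\pi_{n-1}$. For every $x$,
$$r=\eta+\tfrac12(1-\eta)E'|w(y)-w(y')|\le\eta+E'|w(x)-w(y)|.\tag{6}$$
Also,
$$(E_y-E')|w(x)-w(y)|=E'\big[(w(y)-1)\big(|w(x)-w(y)|-|w(x)-1|\big)\big]\ge-v_2 .$$
Hence $\bar\rho\ge r-\chi^2\ge r/2$, which is the first bound. The second follows from $w\le\bar\rho+\pi_n(w)\le\bar\rho+3/2$.

For the third, Jensen's inequality gives $\rho_1\le\bar\rho+3v_2$, and $\pi_n(|\ell^2-1||w-1|)=\chi^2$. By (5),
$$E_y[\ell(y)^2\rho]-\bar\rho=E_y[(\ell(y)^2-1)(\rho-\rho_1)]+v_1\rho_1\le4\chi^2+\chi^2\bar\rho\le9\zeta\bar\rho .\qquad∎$$

Part 1 and (4) give $\mathcal E_*\le\hat{\mathcal E}_*$.

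## Appendix C. Lower bounds in Proposition 5.4

Let $u$ be a flow of finite cost in either system. Write $\mathsf E_n$, $\mathsf E_{n-1,n}$ and $\mathsf E_{\ge n}$ for conditional expectation under $\bar\pi$ given the indicated coordinates. Put $D_n=\mathsf E_{\ge n}-\mathsf E_n$.

### C.1. Projection onto one replica

Set $g_n=\mathsf E_nu_n^\downarrow$ for $n\ge1$. Let $J_n$ represent the projection of $u$ onto the pair space of edge $n$, as in Lemma B.4, and let $C_n$ be its cost. Integrating out either variable gives, in both systems,
$$g_n(x)=E_yJ_n(x,y),\qquad\mathsf E_{n-1}u_{n-1}^\uparrow=-w_ng_n=-h_{n-1}.$$
Functions of $x^N$ in component $(N,\uparrow)$ are fixed by $\mathbf S$, so $\mathsf E_Nu_N^\uparrow=0$.

Let $Z_n$ be the cost of the projection of edge block $n$ of $u$ by $\mathsf E_{\ge n-1}-\mathsf E_{n-1,n}$. Let $Z_n'$ be the cost of the projection of level block $n$ of $\mathbf f-u$ by $D_n$. All these projections commute with the corresponding block operators. The projection of level block $n$ by $\mathsf E_n$ costs at least $\mathcal K_n$. By additivity,
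$$\mathcal C(u)\ge\sum_{n=0}^N\mathcal K_n+\sum_{n=1}^N(C_n+Z_n+Z'_{n-1}).\tag{7}$$
In particular, every $g_n$ is centred by (4).

### C.2. The cost of the wake

Set $a_0=0$, and for $n\ge1$ define
$$a_n=\|D_nu_n^\downarrow\|^2,\quad b_n=\|(\mathsf E_{\ge n-1}-\mathsf E_{n-1,n})u_{n-1}^\uparrow\|^2,\quad p_n=\|(\mathsf E_{n-1,n}-\mathsf E_{n-1})u_{n-1}^\uparrow\|^2 .$$
The quantity $p_n$ measures how much the current on edge $n$ depends on the partner. We claim that
$$\sum_np_n\le\Theta\sum_n(Z_n+Z'_{n-1}).\tag{8}$$

Apply Lemma B.1 with $s=0$ to the projection of level block $n-1$ by $D_{n-1}$. This gives
$$p_n+b_n\le a_{n-1}+Z'_{n-1}.\tag{9}$$
For $n=1$, (9) holds because $K=0$ on $\mathcal H_0$, where the cost is the squared norm.

We next prove
$$a_n\le(1+\gamma_n)(b_n+Z_n).\tag{10}$$
In the ensemble system, the compression of $P_n$ to functions of $x^n$ is the reversible Markov kernel that attempts a swap with a fresh draw from $\pi_{n-1}$. By (2), it dominates $(1-\eta)\pi_n/B_n$. Its norm on centred functions is therefore at most $s=1-(1-\eta)/B_n$, and tensoring with $Q_n$ preserves this bound. Lemma B.1 gives (10), since $\varphi(s)\le1+\gamma_n$.

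In the tagged system, let $(z^+,z^-)$ be the projection whose cost is $Z_n$. Apply Lemma B.1 for each fixed $(x,y)$, where the compression is $(1-\alpha_n)Q_n$. With norms taken over $x^{n+1},\dots,x^N$, we obtain
$$\ell_n(y)\|z^+(x,y)\|^2\le(2/\alpha_n-1)\,t(x,y)$$
for some $t\ge0$ with $Et=b_n+Z_n$. Since $D_nu_n^\downarrow=E_y[\ell_n(y)z^+]$, Cauchy–Schwarz gives
$$a_n\le(b_n+Z_n)\sup_xE_y[\ell_n(y)(2/\alpha_n-1)].$$
By (2), the supremum is at most $2B_n\pi_n(\ell_n^2)/(1-\eta)-1\le1+\gamma_n$. This proves (10).

Let $\Gamma_n=\prod_{j\le n}(1+\gamma_j)$, with $\Gamma_0=1$. From (9) and (10),
$$\frac{a_n}{\Gamma_n}+\frac{p_n}{\Gamma_{n-1}}\le\frac{a_{n-1}+Z_n+Z'_{n-1}}{\Gamma_{n-1}} .$$
Summing over $n$ proves (8) with $\Gamma_N$ in place of $\Theta$.

If $\eta>0$, Lemma B.4(3) gives $a_n\le Z_n/\eta$. Combining this with (10),
$$a_n\le b_n+Z_n+\frac{\gamma_n}{1+\gamma_n}a_n\le b_n+\Big(1+\frac{\gamma_n\wedge1}\eta\Big)Z_n .$$
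Summing (9) then proves (8) with the second expression in $\Theta$. The claim follows.

### C.3. Removing the dependence on the partner

Fix an edge and drop its index. Write
$$J=g(x)+\psi\quad\text{(tagged)},\qquad J=g(x)-g(y)+\psi\quad\text{(ensemble)}.$$
In both cases $E_y\psi=0$. Put $s^2=E[w(y)\psi^2]$, which is finite because $w$ is bounded. By (5) and Cauchy–Schwarz,
$$|E[g(x)\psi\rho]|=|E[g(x)\psi(\rho-\rho_1)]|\le3\chi\|g\|s .$$

In the tagged system, $p=E[w(x)\psi^2]$. Since $w(y)\le w(x)+\rho$, we have $s^2\le p+E[\psi^2\rho]$. Expanding $C=E[J^2\rho]$ and using $\Theta\ge1$,
$$C+p/\Theta\ge R(g)-6\chi\|g\|s+s^2/\Theta\ge R(g)-9\Theta\chi^2\|g\|^2 .$$

In the ensemble system, $\psi$ is antisymmetric and
$$p=E\big[\ell(y)\big(w(y)\psi+(w(y)-1)g(x)\big)^2\big].$$
Hence $s\le\sqrt p+\chi\|g\|$. Expanding $C=\frac12E[J^2\rho]$ gives
$$C+p/\Theta\ge\hat R(g)-6\chi\|g\|s+p/\Theta\ge\hat R(g)-(9\Theta+6)\chi^2\|g\|^2 .$$

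By Lemma B.5, $\chi^2\|g\|^2\le2\zeta R(g)\le2\zeta\hat R(g)$. Since $\Theta\zeta\le\varepsilon$, (7) and (8) give $\mathcal C(u)\ge(1-30\varepsilon)\mathcal E(g)$ in the tagged system and $\mathcal C(u)\ge(1-30\varepsilon)\hat{\mathcal E}(g)$ in the ensemble system. Lemma B.3 completes the proof. ∎

## Appendix D. Upper bounds in Proposition 5.4

### D.1. Construction of the flow

Fix $g$ with $\mathcal E(g)<\infty$. Define mean-one functions $\mu_n,\nu_n$ of $(x^{n+1},\dots,x^N)$ by
$$\mu_N=1,\qquad\nu_{n-1}=\ell_n\otimes Q_n\mu_n,\qquad\mu_{n-1}=(K_n\otimes\dots\otimes K_N)\nu_{n-1}.$$
For $1\le n\le N$, set
$$u_n^\downarrow=g_n\otimes\mu_n,\qquad u_{n-1}^\uparrow=-h_{n-1}\otimes\nu_{n-1},\qquad u_N^\uparrow=u_0^\downarrow=0 .$$
By (4), this defines a flow in both systems, and its level blocks have the same cost in each.

On an edge block, the ensemble vector is the sum of the two tagged components. The summation map has norm $\sqrt2$. It intertwines the swap operators, because it is the adjoint of the inclusion of functions that ignore the tag. Therefore
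$$\mathcal C_{\rm ensemble}(u)\le2\,\mathcal C_{\rm tagged}(u).\tag{11}$$

We bound the tagged cost with Lemma B.2. On edge $n$, take $a=(g_n(x),0)$ and $b=(0,h_{n-1}(x)\ell_n(y))$. Lemma B.4(1) with $J=g_n(x)\ell_n(y)$ verifies both hypotheses, with
$$c_n=E[g_n(x)^2\ell_n(y)^2\rho_n],\qquad m_n=\|g_n\|^2+\pi_n(\ell_n^2)\|h_{n-1}\|^2 .$$
On level $n$, take $a=(h_n,0)$ and $b=(0,g_n)$. Both hypotheses hold with $c=\mathcal K_n$, and we put $m_n'=\|h_n\|^2+\|g_n\|^2$. Write $d_n=\|\mu_n\|^2-\|Q_n\mu_n\|^2$ and $d_n'=\|\nu_n\|^2-\|\mu_n\|^2$. Then
$$\mathcal C_{\rm tagged}(u)\le\mathcal K_N+\sum_{n=1}^N\Big[(2\|\mu_n\|^2-1)c_n+(2\|\nu_{n-1}\|^2-1)\mathcal K_{n-1}+6m_nd_n+6m'_{n-1}d'_{n-1}\Big].\tag{12}$$

### D.2. The size of the wake

Let $k_n=\pi_n((K_n\ell_n)^2)\ge1$. Since Markov operators are contractions,
$$\|\mu_{n-1}\|^2\le k_n\|Q_n\mu_n\|^2\le k_n\|\mu_n\|^2-d_n .$$
Thus
$$\|\mu_n\|^2\le\prod_{j>n}k_j\le W,\qquad\|\nu_{n-1}\|^2\le(1+\chi_n^2)W.\tag{13}$$
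Put $e_n=k_n\|\mu_n\|^2-\|\mu_{n-1}\|^2\ge d_n$. Then
$$d'_{n-1}\le\chi_n^2W+e_n-d_n,\qquad\sum_ne_n\le\sum_n(k_n-1)\|\mu_n\|^2\le W-1.\tag{14}$$
The second statement uses $\|\mu_0\|\ge1=\|\mu_N\|$.

### D.3. The total cost

Assume that $\varepsilon\le1/60$. Lemma B.1 gives $\big|\|h_n\|^2-\|g_n\|^2\big|\le\mathcal K_n$. Together with Lemma B.5(2), induction upwards from $g_0=0$ shows that all $\|g_n\|^2$ and $\|h_n\|^2$ are at most $\mathcal E(g)$. Hence $m_n,m_n'\le3\mathcal E(g)$.

Lemma B.5(3) gives $c_n\le(1+9\zeta)R_n(g_n)$ and
$$\chi_n^2m'_{n-1}\le\chi_n^2\big(2\|h_{n-1}\|^2+\mathcal K_{n-1}\big)\le8\zeta R_n(g_n)+\zeta\mathcal K_{n-1}.$$
Substituting these bounds, (13) and (14) into (12), we obtain
$$\mathcal C_{\rm tagged}(u)\le\big[(1+9\zeta)(2W-1)+18(W-1)+48W\zeta\big]\mathcal E(g)\le(1+60\varepsilon)\mathcal E(g).$$
The last step uses $W-1+\zeta\le\varepsilon\le1/60$. Lemma B.3 and (11) complete the proof of Proposition 5.4. ∎

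## Appendix E. Proofs of the main results

**Proof of Theorem 5.1.** Part (a) follows from Proposition 5.4, since $(1+60\varepsilon)/(1-30\varepsilon)\le1+180\varepsilon$.

For part (b), define
$$\mathcal E'(g)=\sum_{n=0}^N\mathcal K_n+\eta\sum_{n=1}^N\big(\|g_n\|^2+\|h_{n-1}\|^2\big).$$
The estimates (7) and (11)–(13) do not require $\varepsilon$ to be small. Lemma B.4(3) gives $C_n\ge\eta(\|g_n\|^2+\|h_{n-1}\|^2)$. By (7), both variances are at least $\inf\mathcal E'$.

Conversely, $\rho_n\le3(w_n(x)+w_n(y))$ gives $c_n\le3m_n$. Let $\bar W=W(1+\max_n\chi_n^2)$. By (13), $d_n\le W$ and $d'_{n-1}\le\bar W$. So (12) yields
$$\mathcal C_{\rm tagged}(u)\le2\bar W\sum_n\mathcal K_n+18\bar W\sum_n\big(\|g_n\|^2+\|h_{n-1}\|^2\big)\le\frac{18\bar W}\eta\,\mathcal E'(g).$$
Together with (11), this proves (1). ∎

**Proof of Theorem 4.1.** We may assume $V\ge0$. The function $A(\beta)=\log\pi_0(e^{-\beta V})$ is smooth on $(-c,\infty)$. Let $\delta_n=\beta_n-\beta_{n-1}\le c/2$. We may take $\log B_n=A(\beta_{n-1})-A(\beta_n)=O(\delta_n)$.

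Both $\log\pi_n(\ell_n^2)$ and $\log\pi_n(w_n)$ are second differences of $A$ with step $\delta_n$, at points of $[-c/2,2]$. Hence $\chi_n^2=O(\delta_n^2)$.

Choose $v<v'$ such that $\{V\le v\}$ and $\{V\ge v'\}$ both have positive $\pi_0$-probability. By continuity, their probabilities are bounded below uniformly over $\beta\in[0,1]$. If chain $n$ lies in the first set and chain $n-1$ in the second, the rejection probability is at least $1-e^{-\delta_n(v'-v)}$. Thus $r_n\ge c'\delta_n$ for some $c'>0$.

It follows that $\zeta=O(\Delta)$, $W-1\le\exp(\sum_n\chi_n^2)-1=O(\Delta)$, and $\Theta\le\prod_n(1+O(\delta_n))=O(1)$. All constants depend only on the law of $V$ under $\pi_0$. So $\varepsilon=O(\Delta)$, and Theorem 5.1(a) applies. ∎

**Proof of Corollary 5.2.** Let $\delta=M/N\le1$, so that $e^{-\delta}\le w_n\le e^\delta$. With $E'$ as in (6),
$$\chi_n^2\le(1+e^\delta)\,\pi_{n-1}\big((w_n-1)^2\big)=\tfrac12(1+e^\delta)\,E'\big(w_n(y)-w_n(y')\big)^2 .$$
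This is $O(\delta^2)$, and by (6) it is also $O(\delta r_n)$, with universal constants. Hence $\zeta=O(M/N)$, and $W-1=O(M^2/N)$ when $N\ge M^2$. Taking $B_n=e^\delta$ gives $\gamma_n=O(M/N)$, so $\Theta=O(M)$ when $\eta=1/N$. Therefore $\varepsilon=O(M^2/N)$, and Theorem 5.1(a) applies. ∎
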